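# Early stopping with patience in regression with reproducing kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to stop an iterative learning algorithm is to monitor its error on a validation set and to halt when this error has not improved for $p$ iterations. We determine the risk of this rule for gradient descent in a reproducing kernel Hilbert space (RKHS) with random design. For every bounded kernel, the rule satisfies an oracle inequality in which the effective dimension is replaced, beyond iteration $p$, by a linear extrapolation. The inequality is sharp. If the eigenvalues decay as $i^{-\beta}$ and the regression function has regularity $r\ge 1/2$, the worst-case risk is of exact order $(np^{1-1/\beta})^{-2r/(2r+1)}$ until $p$ reaches the optimal number of iterations. With fixed patience, the rate $n^{-1/2}$ over a ball of the RKHS cannot be improved for any infinite-rank kernel, even if the exact test error is monitored. We also prove that patience one suffices for self-similar regression functions, that a vanishing margin restores the optimal rates, and that the upper bound for $r=1/2$ extends to the logistic loss.

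**MSC:** Primary 62G05; secondary 62G08.

**Keywords:** Nonparametric regression, reproducing kernels, early stopping, hold-out, patience.

## 1. Introduction

An *early stopping rule* regularizes an iterative algorithm by interrupting it. In practice, the interruption is usually decided on a validation set: training ends after $p$ consecutive iterations without improvement, and the best iterate seen so far is returned [19], [10, Algorithm 7.1]. The integer $p$ is called the *patience*.

Theory has mostly dealt with other rules. Stopping times that depend on the unknown regularity were studied in [2, 25]. Raskutti et al. [20] and Wei et al. [24] derived stopping times from localized complexities. Rules based on the training residuals were developed in [3, 4, 8, 21], and recently for stochastic gradient descent and random features in [13, 17]. Averyanov and Celisse [1] smooth the residuals by a power $\alpha$ of the Gram matrix in order to reach the minimax rate without a validation set.

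Both [1] and [20] use the hold-out rule with patience one as a benchmark, and it performs very well in the Sobolev experiments of [1]. However, the optimality results usually quoted for it [7] concern a different procedure, which computes a whole grid of estimators and then minimizes the validation error globally. The sequential rule only finds a local minimum. Stankewitz [21] pointed out that it lacked a theory, and we know of no result that gives its rate of convergence.

**Contribution.** We find this rate. Suppose that the kernel eigenvalues are of order $i^{-\beta}$ and that the regression function has regularity $r\ge1/2$, where $r=1/2$ corresponds to a ball of the RKHS. The optimal number of iterations is $t_*=n^{\beta/(2r\beta+1)}$. Theorem 4.2 shows that the worst-case risk with patience $p$ is, up to constants,

$$\Big(n\,\min\{p,t_*\}^{1-1/\beta}\Big)^{-\frac{2r}{2r+1}}.$$

Hence the rule is minimax optimal if and only if the patience is at least of the order of the entire optimal training time. For the first-order Sobolev ball of [1, 20], the risk is $n^{-1/2}p^{-1/4}$ for $p\le n^{2/3}$, whereas the minimax rate is $n^{-2/3}$. The loss persists with an infinite validation set, with cross-validation, and with a patience that grows in proportion to the elapsed time.

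The upper bound comes from an oracle inequality valid for every bounded kernel. Its proof shows that the validation set implicitly monitors a smoothed empirical risk, with the amount of smoothing set by $p$. The lower bound shows that a plateau of the bias traps the rule. We complete these results with two ways of recovering the optimal rate.

**Outline of the paper.** Section 2 defines the model and the rule. Section 3 contains the oracle inequality and its logistic version. Section 4 gives the lower bounds and the exact rates. Section 5 treats self-similar functions and the margin rule, and Section 6 lists open questions. The longer proofs are in the appendices.

## 2. Kernel regression with a validation set

### 2.1. Model and assumptions

We observe a training sample $(x_i,y_i)_{i\le n}$, $n\ge2$, and an independent validation sample $(x'_j,y'_j)_{j\le m}$. Both are i.i.d. from the same distribution.

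**Assumption 1.** We have $y=f^*(x)+\varepsilon$, where $x\sim\mathbb P_X$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$. The space $\mathcal H$ is a separable RKHS whose measurable kernel satisfies $\mathbb K(x,x)\le1$, and $\|f^*\|_{\mathcal H}\le R$.

**Assumption 2.** For a fixed $c_0\in(0,1]$, we have $c_0n\le m\le\infty$. The value $m=\infty$ means that validation averages are replaced by expectations.

**Notation.** The inner product of $\mathcal H$ is $\langle\cdot,\cdot\rangle$. The $L_2$ norms under $\mathbb P_X$, the training design and the validation design are $\|\cdot\|_2$, $\|\cdot\|_n$ and $\|\cdot\|_m$. We fix $M\ge R$ and write $[f]$ for the truncation of $f$ to $[-M,M]$. Constants in $\lesssim$ and $\asymp$ depend on $\sigma,R,M,c_0$ and on the fixed parameters of the statement at hand, but never on $n$, $m$ or $p$.

With $\mathbb K_x=\mathbb K(\cdot,x)$, put

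$$\Sigma=\mathbb E[\mathbb K_x\otimes\mathbb K_x],\qquad \widehat\Sigma=\frac1n\sum_i\mathbb K_{x_i}\otimes\mathbb K_{x_i},\qquad \xi=\frac1n\sum_i\varepsilon_i\mathbb K_{x_i}.$$

Let $\widehat\Sigma'$ and $\xi'$ be their validation counterparts. The positive eigenvalues of $\Sigma$ are $\mu_1\ge\mu_2\ge\dots$, with eigenfunctions $\phi_i$ orthonormal in $L_2(\mathbb P_X)$. For $r\ge1/2$, the regularity class is

$$\mathcal F_r=\{\Sigma^{r-1/2}h:\ \|h\|_{\mathcal H}\le R\}.$$

### 2.2. Gradient descent and the patience rule

Write $e_t=f^*-f^t$. Gradient descent starts from $f^0=0$ and iterates $f^{t+1}=f^t+\widehat\Sigma e_t+\xi$. A smaller constant step amounts to rescaling the kernel. With $g_k(x)=\sum_{j<k}(1-x)^j$,

$$f^{u+k}-f^u=g_k(\widehat\Sigma)(\widehat\Sigma e_u+\xi).\tag{1}$$

On $[0,1]$ we have $xg_k(x)\le1$, $g_k\le k$ and $x(1-x)^k\le1/(k+1)$. Moreover, $g_k/k$ is non-increasing in $k$.

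Let $L(t)$ and $V(t)$ be the mean squared errors of $f^t$ on the training and validation samples. Expanding the squares gives

$$V(u)-V(t)=\big\langle f^t-f^u,\ \widehat\Sigma'(e_u+e_t)+2\xi'\big\rangle,\tag{2}$$

and the same identity holds for $L$ with $\widehat\Sigma$ and $\xi$.

We allow at most $n$ iterations. The rule with patience $p\ge1$ returns the iterate

$$\tau_p=\min\big\{t\le n:\ V(t)\le V(t')\text{ for all }t<t'\le\min(t+p,n)\big\}.\tag{3}$$

This is the first minimizer of $V$ on $\{0,\dots,\min(\tau_p+p,n)\}$, because that minimizer is at most $\tau_p$ and itself meets the condition in (3). The risk of a rule $\tau$ is

$$\mathcal R(\tau,f^*)=\mathbb E\big\|[f^\tau]-f^*\big\|_2^2.$$

Truncation is standard for hold-out [7]. It affects neither the iterations nor $V$.

### 2.3. Key quantities

The population iterates are $\bar f^t=f^*-\bar e_t$, where $\bar e_t=(I-\Sigma)^tf^*$. If $\theta_i$ are the $L_2$ coefficients of $f^*$, the squared bias is

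$$B^2(t)=\|\bar e_t\|_2^2=\sum_i\theta_i^2(1-\mu_i)^{2t}\le\frac{R^2}{t+1}.$$

It is convex and non-increasing in $t$. On $\mathcal F_r$ we have $B^2(t)\lesssim t^{-2r}$.

**Definition 2.1.** For $t\ge1$, the effective dimension and the *effective dimension with patience $p$* are

$$d(t)=1+\sum_i\frac{t\mu_i}{1+t\mu_i},\qquad d_p(t)=\begin{cases}d(t),&t\le p,\\ t\,d(p)/p,&t>p.\end{cases}$$

Since $d(t)/t$ decreases and $d(1)\le2$, we have $d(t)\le d_p(t)\le2t$.

Let $t_c$ be the largest integer with $t_c\,d(t_c)\le n$. Then $B^2(t_c)\lesssim1/t_c\lesssim d(t)/n$ for every $t>t_c$. It is therefore enough to prove each oracle inequality below for a comparison time $s\le t_c$.

For $s\ge1$, set $\Sigma_s=\Sigma+I/s$ and define the dual norms

$$|h|_s=\|\Sigma_s^{1/2}h\|_{\mathcal H},\qquad |h|_s^*=\|\Sigma_s^{-1/2}h\|_{\mathcal H}.$$

The random fluctuations are collected in

$$Z_s=|\xi|_s^*+|\xi'|_s^*+\|\Sigma_s^{-1/2}(\widehat\Sigma-\Sigma)\|_{\rm HS}+\|\Sigma_s^{-1/2}(\widehat\Sigma'-\Sigma)\|_{\rm HS},\qquad A_s=1+\sqrt s\,Z_s.$$

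Both $Z_s$ and $A_s$ increase with $s$, while $Z_s/\sqrt s$ decreases. We will use freely that

$$|\Sigma h|_s^*\le\|h\|_2\le|h|_s,\qquad \frac{|h|_s^*}{\sqrt s}\le\|h\|_{\mathcal H}\le\sqrt s\,|h|_s,$$

$$|(\widehat\Sigma-\Sigma)h|_s^*+|(\widehat\Sigma'-\Sigma)h|_s^*\le Z_s\|h\|_{\mathcal H}.$$

## 3. Oracle inequality for the patience rule

### 3.1. Squared loss

**Theorem 3.1.** Under Assumptions 1 and 2, for every $p\ge1$,

$$\mathcal R(\tau_p,f^*)\lesssim\inf_{t\ge1}\Big\{B^2(t)+\frac{d_p(t)}n\Big\}+\frac{\log n}m.$$

The constant does not depend on the kernel or on $\mathbb P_X$.

The proof rests on the next lemma. If the validation error fails to improve over one window, then the training error has barely moved over that window. This limits the speed of all later iterates.

**Lemma 3.2.** Let $0\le u<u+k\le s$ be integers. Then

(i) $V(u+k)-V(u)\lesssim A_s^8Z_k^2$;

(ii) if $V(u+k)\ge V(u)$, then $\|f^t-f^u\|_2^2\lesssim A_s^{10}Z_k^2\,(t-u)/k$ for all $u+k\le t\le s$.

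*Proof.* Put $a=\widehat\Sigma e_u+\xi$, $\Delta=f^{u+k}-f^u=g_k(\widehat\Sigma)a$, and

$$D=\langle a,g_k(\widehat\Sigma)a\rangle.\tag{4}$$

Since $xg_k(x)\le1$, we have $L(u)-L(u+k)=\langle\Delta,2a-\widehat\Sigma\Delta\rangle\ge D$.

For $k\le j\le s$, we have $(x+1/j)g_j^2\le2g_j\le2(j/k)g_k$. By (1) and Lemma A.2(a),

$$|f^{u+j}-f^u|_j^2\le2A_s^2\,(j/k)\,D.\tag{5}$$

Lemma A.2(b) gives $\|e_t\|_{\mathcal H}\lesssim A_s^3$ for $t\le s$. Subtract the two versions of (2) and apply (5) with $j=k$:

$$\begin{aligned}V(u)-V(u+k)&\ge D+\big\langle\Delta,(\widehat\Sigma'-\widehat\Sigma)(e_u+e_{u+k})+2(\xi'-\xi)\big\rangle\\&\ge D-CA_s^4Z_k\sqrt D.\end{aligned}$$

Minimizing over $D$ proves (i). If the left side is nonpositive, then $D\lesssim A_s^8Z_k^2$, and (5) proves (ii). ∎

*Proof of Theorem 3.1.* Fix $s\le t_c$. Lemmas A.1 and A.2(b) give

$$\mathbb E\|e_s\|_2^2\lesssim B^2(s)+d(s)/n.\tag{6}$$

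On the event $\tau_p+p>s$, we have $V(\tau_p)\le V(s)$. By Lemma A.3, this event contributes at most a constant times $\mathbb E\|e_s\|_2^2+(\log n)/m$.

The event $\tau_p+p\le s$ requires $p\le s$. On it, Lemma 3.2(ii) gives

$$\|e_{\tau_p}\|_2^2\lesssim\|e_s\|_2^2+(s/p)A_s^{10}Z_p^2.$$

By Lemma A.1, the last term has expectation $\lesssim s\,d(p)/(np)=d_p(s)/n$. Truncation does not increase the error, because $\|f^*\|_\infty\le M$. ∎

Taking $t\asymp n^{1/(2r+1)}$ and using $d_p(t)\le2t$ yields the following.

**Corollary 3.3.** For every bounded kernel, every $p\ge1$ and every $r\ge1/2$,

$$\sup_{f^*\in\mathcal F_r}\mathcal R(\tau_p,f^*)\lesssim n^{-2r/(2r+1)}.$$

So the first local minimum attains the capacity-independent rate of [2] without knowledge of $r$, $R$ or $\sigma$.

*Remark.* For $r=1/2$ and a fixed kernel, the infimum of $1/t+d_p(t)/n$ is of order $\epsilon^2$, where

$$\Big[\frac1n\sum_i\min\big\{\mu_i,\max(\epsilon^2,1/p)\big\}\Big]^{1/2}\asymp\epsilon^2.$$

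This is the critical equation of [1, 20], except that the Rademacher complexity is localized only down to the scale $1/p$.

### 3.2. Logistic loss

The argument does not require linear iterates. Let $\psi(u)=\log(1+e^u)$, and replace the Gaussian model by $y\in\{0,1\}$ with $\mathbb P(y=1\mid x)=\psi'(f^*(x))$. Let $L(f)$ and $V(f)$ be the two sample averages of $\psi(f(x))-yf(x)$. Run $f^{t+1}=f^t-\nabla L(f^t)$ from $f^0=0$, and stop by (3).

**Theorem 3.4.** In this model, with the remaining parts of Assumptions 1 and 2 unchanged,

$$\mathcal R(\tau_p,f^*)\lesssim\inf_{t\ge1}\Big\{\frac1t+\frac{d_p(t)}n\Big\}+\frac{\log n}m.$$

The proof is in Appendix E. We now return to the squared loss.

## 4. Lower bounds

### 4.1. Plateaus of the bias

During $s$ iterations, gradient descent fits an amount of noise of order $v(s)/n$, where

$$v(s)=\sum_i\Big(\frac{s\mu_i}{1+s\mu_i}\Big)^2.$$

If the bias falls by much less than this amount, the validation error rises, however large the remaining bias is.

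**Proposition 4.1.** Fix $\delta\in(0,1)$, $\rho>0$ and an integer $\Lambda\ge2$, and put $v_0=2^{12}\Lambda^2/(c_0\delta^2)$. There are $c,C>0$, not depending on the kernel, with the following property. Let the integers $0\le u\le s$, $s\ge1$, satisfy

$$v(s)\ge\max\{v_0,d(s)/\rho\},\qquad s\,d(s)\le cn,$$

and either $u=0$ or $d(u)\le c\,d(s)$. Suppose that

$$\|f^*\|_{\mathcal H}^2\le c,\qquad s\big(B^2(u)-B^2(u+1)\big)\le c\,d(s)/n.$$

Then, with probability at least $1-\delta$,

$$V(u+t)>V(u)\quad\text{for all }s\le t\le\Lambda s,\tag{7}$$

$$\|[f^t]-f^*\|_2\ge B(u)-C\sqrt{d(s)/n}\quad\text{for all }t\le u+\Lambda s.\tag{8}$$

On this event, $\tau_p<u+s$ for every $p\le s$.

The proof is in Appendix B.

### 4.2. Related work

Validation curves are known to have several local minima in some problems [11, 22]. These works do not determine the statistical cost of stopping at the first one. Sequential criteria have recently been proposed for aggregation [18] and, as a replacement for patience, for boosting [12]. They differ from (3).

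The idea of hiding the signal at small eigenvalues comes from Blanchard, Hoffmann and Reiß [3], who apply it to rules that do not see unvisited frequencies. Gradient descent sees every frequency from the first step, attenuated by its eigenvalue. This attenuation determines our exponents.

The closest connection is with smoothed residuals. The quantity $D$ in (4) is the empirical risk of $f^u$ with spectral weights $1-(1-\widehat\mu_i)^k\asymp\min\{1,k\widehat\mu_i\}$, where the $\widehat\mu_i$ are the eigenvalues of $\widehat\Sigma$. For $k=1$, it is the polynomially smoothed risk of [1] with $\alpha=1$, a choice known to oversmooth [4, 21]. For general $k$, the weights are comparable to the Tikhonov weights of [4, 8]. Our results show that a validation set imposes this smoothing implicitly, and they quantify its cost.

### 4.3. Exact rates

For $\beta$-polynomial eigenvalue decay, the minimax rate over $\mathcal F_r$ is $n^{-2r\beta/(2r\beta+1)}$ [5, 6]. The next theorem is our main result.

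**Theorem 4.2.** Under Assumptions 1 and 2, let $\mu_i\asymp i^{-\beta}$ with $\beta>1$, let $r\ge1/2$, and put $t_*=n^{\beta/(2r\beta+1)}$. For all large $n$, uniformly in $p\ge1$ and $m\in[c_0n,\infty]$,

$$\sup_{f^*\in\mathcal F_r}\mathcal R(\tau_p,f^*)\asymp\Big(n\min\{p,t_*\}^{1-1/\beta}\Big)^{-\frac{2r}{2r+1}}.$$

In particular, $\tau_p$ attains the rate $n^{-2r\beta/(2r\beta+1)}$ if and only if $p\gtrsim t_*$.

The phenomenon is not specific to polynomial decay. Nor does it require a regression function that changes with $n$.

**Theorem 4.3.** Under Assumptions 1 and 2, let $r\ge1/2$.

(a) If $\Sigma$ has infinite rank and $p$ is fixed, then

$$0<\limsup_{n\to\infty}\ n^{\frac{2r}{2r+1}}\sup_{f^*\in\mathcal F_r}\mathcal R(\tau_p,f^*)<\infty.$$

(b) If $\mu_i\asymp i^{-\beta}$ with $\beta>1$, there is a single $f^*\in\mathcal F_r$ such that, for every sequence $p=n^{o(1)}$,

$$\limsup_{n\to\infty}\frac{\log\mathcal R(\tau_p,f^*)}{\log n}=-\frac{2r}{2r+1}.$$

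Both theorems are proved in Appendix C. With geometrically decaying eigenvalues and $r=1/2$, Theorem 3.1 gives the rate $(\log n)/n$ for $p=n$, while a fixed patience cannot improve on $n^{-1/2}$. At the other extreme, the gap between the exponents vanishes as $\beta\downarrow1$.

*Remark.* Since (7) and (8) hold on whole windows, the lower bounds obtained from Proposition 4.1 also cover the following variants.

- The last computed iterate is returned instead of the best one.
- Improvements below a tolerance are ignored.
- After an improvement at time $t$, the rule waits until time $Jt+p$ for a fixed integer $J$. Take $\Lambda=2J+1$.
- $V$ is averaged over a fixed number of cross-validation folds. A union bound gives (7) for all folds, and Lemma A.2 gives (8) for the refit on the full sample.

## 5. Recovering the optimal rate

### 5.1. Self-similar regression functions

The unfavorable functions above have gaps in their spectrum. Without such gaps, the first local minimum is already good.

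**Assumption 3.** There is $c_1>0$ such that, for all integers $t\ge0$,

$$(t+1)\big(B^2(t)-B^2(t+1)\big)\ge c_1B^2(\lfloor t/2\rfloor).$$

This is akin to the self-similarity and polished tail conditions used for adaptive confidence sets [23].

**Example.** Suppose that $F(x)=\sum_{\mu_i\le x}\theta_i^2\asymp x^{2r}$ on $(0,1]$. Then $B^2(t)\lesssim(t+1)^{-2r}$, and $F(x)-F(cx)\gtrsim x^{2r}$ for a small $c>0$. Taking $x=1/(2t+2)$ gives $B^2(t)-B^2(t+1)\gtrsim(t+1)^{-2r-1}$, so Assumption 3 holds. If $\mu_i\asymp i^{-\beta}$ and $r>1/2$, this covers almost every Gaussian series with independent coefficients $\theta_i\sim\mathcal N(0,i^{-1-2r\beta})$, by the strong law of large numbers on dyadic blocks.

**Theorem 5.1.** Under Assumptions 1–3, for every $p\ge1$,

$$\mathcal R(\tau_p,f^*)\lesssim\inf_{t\ge1}\Big\{B^2(t)+\frac{d(t)}n\Big\}+\frac{\log n}m.\tag{9}$$

For the Gaussian series of the example, patience one therefore attains the rate $n^{-2r\beta/(2r\beta+1)}$.

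### 5.2. A vanishing margin in place of patience

For arbitrary $f^*\in\mathcal H$, one can instead wait until the validation error has risen by a prescribed amount. Let

$$\widehat t=\min\Big\{1\le t\le n:\ V(t)\ge\min_{u<t}V(u)+\frac1t\Big\},$$

with $\widehat t=n$ if the set is empty. Return the first minimizer $\tau^\circ$ of $V$ on $\{0,\dots,\widehat t\}$. This is a version of Prechelt's generalization loss criterion [19] with a vanishing threshold.

**Theorem 5.2.** Under Assumptions 1 and 2, the bound (9) holds with $\tau^\circ$ in place of $\tau_p$. If $\mu_i\asymp i^{-\beta}$ with $\beta>1$, then $\tau^\circ$ attains the rate $n^{-2r\beta/(2r\beta+1)}$ for every $r\ge1/2$, and $\widehat t=O_{\mathbb P}(n^{\beta/(\beta+1)})$.

The rule uses neither the eigenvalues nor $\sigma$, $r$ or $R$. Its running time is at most of the order of the patience that Theorem 4.2 requires for $r=1/2$. The proofs for this section are in Appendix D.

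## 6. Conclusion

We have determined the worst-case rate of hold-out early stopping for kernel gradient descent as a function of the patience. A fixed patience adapts to the regularity of the regression function, but in the worst case it gains nothing from the decay of the eigenvalues. Validation-free rules that reach the minimax rate therefore improve on this benchmark by a power of $n$ in the worst case.

Several questions remain open. We have not treated regression functions outside $\mathcal H$, or validation sets of size $o(n)$. For the logistic loss we prove only an upper bound. With momentum or stochastic gradients the training error is no longer monotone, and Lemma 3.2 would need a replacement.

## Appendix A. Useful results

The lemmas of this appendix use standard techniques [2, 6, 7].

**Lemma A.1.** For $1\le s\le n$ and fixed $q\ge2$, we have $\mathbb EZ_s^q\lesssim(d(s)/n)^{q/2}$. Consequently, $\mathbb E[A_s^qZ_k^2]\lesssim d(k)/n$ for $1\le k\le s\le t_c$.

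*Proof.* Independent centered vectors $\zeta_i$ in a Banach space satisfy [14, Theorem 6.20]

$$\mathbb E\Big\|\sum\zeta_i\Big\|^q\lesssim\Big(\mathbb E\Big\|\sum\zeta_i\Big\|\Big)^q+\sum\mathbb E\|\zeta_i\|^q.\tag{10}$$

We have $(|\mathbb K_x|_s^*)^2\le s$ and $\mathbb E(|\mathbb K_x|_s^*)^2\le d(s)$. Each term of $Z_s$ is thus the norm of an average of i.i.d. centered Hilbert space vectors with $\mathbb E\|\zeta\|^2\lesssim d(s)$ and $\mathbb E\|\zeta\|^q\lesssim d(s)s^{q/2-1}$.

For the training sample, $s\le n$ shows that the right side of (10) is $\lesssim(nd(s))^{q/2}$. The validation sample is handled in the same way, since $s\le m/c_0$. For $s\le t_c$, all moments of $A_s$ are therefore bounded, and the Cauchy–Schwarz inequality gives the second claim. ∎

**Lemma A.2.** Let $\widehat\Sigma_s=\widehat\Sigma+I/s$ and $w_t=f^t-\bar f^t$.

(a) We have $|h|_s\le A_s\|\widehat\Sigma_s^{1/2}h\|_{\mathcal H}$. Hence, for every polynomial $\varphi$,

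$$|\varphi(\widehat\Sigma)h|_s\le A_s^2\,|h|_s^*\sup_{x\in[0,1]}(x+1/s)|\varphi(x)|.$$

(b) For $t\le s$, $|w_t|_s\lesssim A_s^2Z_s$.

(c) For $s=t+1$, $|w_{t+1}-w_t|_s\lesssim A_s^2Z_s/s$.

*Proof.* Put $b=\|\widehat\Sigma_s^{1/2}h\|_{\mathcal H}$. Then

$$|h|_s^2\le b^2+Z_s|h|_s\|h\|_{\mathcal H}\le b^2+\sqrt sZ_s\,b\,|h|_s.$$

This gives $\|\Sigma_s^{1/2}\widehat\Sigma_s^{-1/2}\|_{\rm op}\le A_s$, and (a) follows.

Next, let $\chi(x)=(x+1/s)\varphi(x)$. Then

$$(x+1/s)(\varphi(x)-\varphi(y))=\chi(x)-\chi(y)-(x-y)\varphi(y).$$

Compare matrix entries, using an eigenbasis of $\widehat\Sigma$ on the left and one of $\Sigma$ on the right. With suprema taken over $[0,1]$, we obtain

$$\big\|\widehat\Sigma_s^{1/2}(\varphi(\widehat\Sigma)-\varphi(\Sigma))\big\|_{\rm HS}\le(\|\chi'\|_\infty+\|\varphi\|_\infty)\big\|\widehat\Sigma_s^{-1/2}(\widehat\Sigma-\Sigma)\big\|_{\rm HS}.$$

By (a), it follows that

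$$|(\varphi(\widehat\Sigma)-\varphi(\Sigma))f^*|_s\le RA_s^2Z_s(\|\chi'\|_\infty+\|\varphi\|_\infty).$$

The last factor is at most $3$ when $\varphi(x)=(1-x)^t$ and $t\le s$. It is at most $4/s$ when $\varphi(x)=x(1-x)^t$ and $s=t+1$. Finally, (1) gives

$$\begin{aligned}w_t&=g_t(\widehat\Sigma)\xi-\big((I-\widehat\Sigma)^t-(I-\Sigma)^t\big)f^*,\\ w_{t+1}-w_t&=(I-\widehat\Sigma)^t\xi+\big(\widehat\Sigma(I-\widehat\Sigma)^t-\Sigma(I-\Sigma)^t\big)f^*.\end{aligned}$$

Applying (a) to the terms in $\xi$ proves (b) and (c). ∎

**Lemma A.3.** For any random $\tau\in\{0,\dots,n\}$ and deterministic $s\le n$,

$$\mathbb E\Big[\|[f^\tau]-f^*\|_2^2\,\mathbf 1\{V(\tau)\le V(s)\}\Big]\lesssim\mathbb E\|e_s\|_2^2+\frac{\log n}m.$$

*Proof.* The case $m=\infty$ is immediate. Otherwise, let $V_*$ be the validation error of $f^*$. Given the training sample and the validation design,

$$V(t)-V_*=\|e_t\|_m^2+2\sigma m^{-1/2}\|e_t\|_mN_t,\tag{11}$$

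where each $N_t$ is standard normal. Let $N=\max_{t\le n}|N_t|$, so that $\mathbb EN^2\lesssim\log n$. If $V(\tau)\le V(s)$, then $\|e_\tau\|_m\le\|e_s\|_m+2\sigma N/\sqrt m$.

The functions $h_t=[f^t]-f^*$ satisfy $|h_t|\le\min\{2M,|e_t|\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac m{4M^2}\big(\tfrac12\|h_t\|_2^2-\|h_t\|_m^2\big)\Big)\le1.$$

Hence $\mathbb E\max_{t\le n}(\frac12\|h_t\|_2^2-\|h_t\|_m^2)_+\le4M^2\log(n+2)/m$. Combine the two bounds with $\mathbb E\|e_s\|_m^2=\mathbb E\|e_s\|_2^2$. ∎

## Appendix B. Proof of Proposition 4.1

In this proof, implied constants do not depend on $c$ or $\rho$, and $c$ is chosen last. Put

$$z=\sqrt{d(s)/n},\qquad \nu_t=g_t(\widehat\Sigma)\xi,\qquad Q=\|\nu_s\|_n^2,$$

$$\widehat v=\|I-(I-\widehat\Sigma)^s\|_{\rm HS}^2,\qquad S=\|\nu_s\|_2+\sum_{t=s}^{\Lambda s-1}\|\nu_{t+1}-\nu_t\|_2.$$

Each of the following events has probability at least $1-\delta/4$:

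1. $Z_s\lesssim z$;
2. $Z_u\lesssim\sqrt{d(u)/n}$, if $u\ge1$;
3. $|nQ/\sigma^2-\widehat v|\le\sqrt{8\widehat v/\delta}$;
4. $\max_{s\le t\le\Lambda s}|\langle\xi',\nu_t\rangle|\le4\sigma S/(\delta\sqrt m)$.

The first two follow from Lemma A.1. For the third, given the design, $nQ/\sigma^2$ is a weighted sum of independent $\chi_1^2$ variables with mean $\widehat v$ and variance at most $2\widehat v$. For the fourth, given the training sample, $\langle\xi',h\rangle$ is centered with variance $\sigma^2\|h\|_2^2/m$. Summing increments shows that the maximum has conditional mean at most $\sigma S/\sqrt m$.

We work on the intersection of these events. There $\sqrt sZ_s\lesssim\sqrt c$, so $A_{(\Lambda+1)s}\le2$ for small $c$.

*Step 1: the fitted noise is large.* For $\varphi(x)=sx/(1+sx)$, we have

$$\varphi(\widehat\Sigma)-\varphi(\Sigma)=s^{-1}\Sigma_s^{-1}(\widehat\Sigma-\Sigma)\widehat\Sigma_s^{-1}.$$

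Its Hilbert–Schmidt norm is at most $\sqrt sZ_s\le1$. As $1-(1-x)^s\ge\varphi(x)$, we get $\widehat v\ge(\sqrt{v(s)}-1)^2\ge v(s)/4$. Event 3 and $v(s)\ge v_0$ then give

$$Q\ge\frac{\sigma^2v(s)}{8n}\ge\frac{\sigma^2z^2}{8\rho}.\tag{12}$$

*Step 2: the signal has a small effect.* We have $\|\Sigma\bar e_u\|_{\mathcal H}^2\le B^2(u)-B^2(u+1)$. Also, $w_0=0$, and for $u\ge1$ Lemma A.2(b) gives $|w_u|_u\lesssim\sqrt{d(u)/n}$. The hypotheses therefore yield

$$|\Sigma e_u|_s^*\le\sqrt s\,\|\Sigma\bar e_u\|_{\mathcal H}+\|w_u\|_2\lesssim\sqrt c\,z,\qquad \|e_u\|_{\mathcal H}\lesssim\sqrt c.$$

It follows that $|\widehat\Sigma e_u|_s^*+|\widehat\Sigma'e_u|_s^*\lesssim\sqrt c\,z$.

For $s\le t\le\Lambda s$, write $\Delta=f^{u+t}-f^u=\nu_t+h_t$, where $h_t=g_t(\widehat\Sigma)\widehat\Sigma e_u$. By Lemma A.2(a), $|\nu_t|_s\lesssim z$ and $|h_t|_s\lesssim\sqrt c\,z$. By (2),

$$V(u+t)-V(u)=\|\Delta\|_m^2-2\langle\widehat\Sigma'e_u+\xi',\Delta\rangle.$$

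Every term containing $h_t$ or $e_u$ is $O(\sqrt c\,z^2)$. So is $\|\nu_t\|_m^2-\|\nu_t\|_n^2$, whose absolute value is at most $\sqrt sZ_s|\nu_t|_s^2$. Since $g_t\ge g_s$, we have $\|\nu_t\|_n^2\ge Q$. Thus

$$V(u+t)-V(u)\ge Q-2\langle\xi',\nu_t\rangle-C\sqrt c\,z^2.\tag{13}$$

*Step 3: the validation noise is small.* For $t\ge s$, we have $\nu_{t+1}-\nu_t=(I-\widehat\Sigma)^t\xi$ and $(1-x)^t\le g_s(x)/s$. Hence $\|\nu_{t+1}-\nu_t\|_n^2\le Q/s^2$ and $|\nu_{t+1}-\nu_t|_s\lesssim z/s$. Changing norms as in Step 2 and using (12), we get, for small $c$,

$$\|\nu_{t+1}-\nu_t\|_2^2\le\frac{Q+C\sqrt c\,z^2}{s^2}\le\frac{2Q}{s^2}.$$

Likewise $\|\nu_s\|_2^2\le2Q$, so $S\le\Lambda\sqrt{2Q}$. By (12) and the choice of $v_0$, we have $Q\ge512\sigma^2\Lambda^2/(\delta^2m)$. The maximum in event 4 is therefore at most $Q/4$. For small $c$, (12) and (13) now give (7).

*Step 4: the error remains large.* Lemma A.2(b), at level $(\Lambda+1)s$, gives $\|w_t\|_2\lesssim z$ and $\|f^t\|_{\mathcal H}\lesssim\sqrt c$ for $t\le u+\Lambda s$. In particular, no truncation occurs when $c$ is small. By convexity and monotonicity, $B^2(t)\ge B^2(u)-\Lambda cz^2$ on this range. This proves (8).

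Finally, let $t_0$ minimize $V$ on $\{0,\dots,u+s-1\}$. By (7), $V(t_0)\le V(t)$ for all $t\le u+2s$. If $p\le s$, then $t_0$ meets the condition in (3), so $\tau_p\le t_0$. ∎

## Appendix C. Proofs of Theorems 4.2 and 4.3

We apply Proposition 4.1 with $\delta=1/2$ and $\Lambda=2$, and put $c'=\min\{c/2,R^2\}$.

*Proof of Theorem 4.2.* Here $d(t)\asymp v(t)\asymp t^{1/\beta}$. The upper bound follows from Theorem 3.1, with $t\asymp(np^{1-1/\beta})^{1/(2r+1)}$ if $p\le t_*$ and $t\asymp t_*$ otherwise.

For the lower bound, first let $p\le c_2t_*$, where $c_2$ is a small constant. Choose $s_0$ with $v(s_0)\ge v_0$, and take $s=\max\{p,s_0\}$ and $u=0$. Let $\mu_k$ be the largest eigenvalue with $\mu_k^{2r+1}\le d(s)/(ns)$, and set

$$f^*=\sqrt{c'}\,\mu_k^r\phi_k\in\mathcal F_r.\tag{14}$$

Then $\|f^*\|_{\mathcal H}^2\le c$ and $B^2(0)-B^2(1)\le2c'\mu_k^{2r+1}\le c\,d(s)/(ns)$. Consecutive eigenvalues are comparable, so

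$$B^2(0)\asymp\Big(\frac{d(s)}{ns}\Big)^{\frac{2r}{2r+1}}\asymp\big(np^{1-1/\beta}\big)^{-\frac{2r}{2r+1}}.$$

If $c_2$ is small and $n$ is large, then $s^{2r}d(s)/n$ is as small as we wish. This ensures both $s\,d(s)\le cn$ and $C\sqrt{d(s)/n}\le B(0)/2$. Proposition 4.1 gives $\mathcal R(\tau_p,f^*)\ge B^2(0)/8$.

For $p>c_2t_*$, we need the lower bound $n^{-2r\beta/(2r\beta+1)}$. Since $m$ may be infinite, we prove it for the best of all $n+1$ iterates. Let $a^2=\sigma^2/(32n)$ and $f_\omega=a\sum_{i\le k}\omega_i\phi_i$, with $\omega$ uniform on $\{-1,1\}^k$. All the $f_\omega$ lie in $\mathcal F_r$ for some $k\asymp n^{1/(2r\beta+1)}$. The mutual information between $\omega$ and the training sample is at most $nka^2/(2\sigma^2)=k/64$.

For a fixed function $h$, the inequality $\|h-f_\omega\|_2^2\le ka^2/4$ forces $\omega$ to agree with the signs of the first $k$ coefficients of $h$ in at least $3k/4$ places. This has probability at most $e^{-k/8}$, by Hoeffding's inequality. Fano's inequality gives, for large $n$,

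$$\mathbb P\Big(\min_{t\le n}\|[f^t]-f_\omega\|_2^2\le\frac{ka^2}4\Big)\le\frac{k/64+\log2}{k/8-\log(n+1)}\le\frac12.$$

The worst-case risk is thus at least $ka^2/8\asymp n^{-2r\beta/(2r\beta+1)}$. ∎

*Proof of Theorem 4.3.* Both upper bounds follow from Corollary 3.3.

(a) Infinite rank implies $v(s)\to\infty$. Fix $s\ge p$ with $v(s)\ge v_0$, and take $\rho=d(s)/v(s)$. Use (14) with $u=0$ along the sample sizes $n_k=\lfloor d(s)\mu_k^{-(2r+1)}/s\rfloor$. Proposition 4.1 applies for large $k$, and $B^2(0)\asymp n_k^{-2r/(2r+1)}$ dominates $d(s)/n_k$.

(b) Choose eigenvalues $\lambda_j=\mu_{k_j}$ with $\lambda_j\le\exp(-1/\lambda_{j-1})$, and let

$$f^*=\sqrt{c'}\sum_{j\ge1}2^{-j}\lambda_j^r\phi_{k_j}.$$

Then $f^*\in\mathcal F_r$ and $\|f^*\|_{\mathcal H}^2\le c$. Fix $\epsilon\in(0,1/8)$, and at stage $j$ take

$$u=\lceil\lambda_j^{-\epsilon}\rceil,\qquad s=\lceil\lambda_j^{-2\epsilon}\rceil,\qquad n=\lfloor\lambda_j^{-(2r+1)}/s\rfloor.$$

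The factor $(1-\lambda_{j-1})^{2u}$ tends to zero faster than any power of $\lambda_j$. Thus, for large $j$,

$$s\big(B^2(u)-B^2(u+1)\big)\le2c's\lambda_j^{2r+1}\le c/n.$$

Also $d(u)/d(s)\to0$, $s\,d(s)/n\to0$, and eventually $p\le s$. So Proposition 4.1 applies.

We have $B^2(u)\gtrsim4^{-j}\lambda_j^{2r}=\lambda_j^{2r+o(1)}$, which dominates $d(s)/n\lesssim\lambda_j^{2r+1-4\epsilon}$. Along these sample sizes, the risk is at least $n^{-2r/(2r+1-2\epsilon)+o(1)}$. Since $f^*$ does not depend on $\epsilon$, we may let $\epsilon\downarrow0$. ∎

## Appendix D. Proofs for Section 5

*Proof of Theorem 5.1.* Fix $s\le t_c$. The event $\tau_p\ge s$ is handled by Lemma A.3 and (6). Otherwise, put $t=\tau_p$ and $k=t+1\le s$, so that $V(t)\le V(t+1)$. By (2),

$$0\ge\big\langle\Sigma\bar e_t+w_{t+1}-w_t,\ \Sigma(\bar e_t+\bar e_{t+1})+\zeta\big\rangle,$$

where $\zeta=(\widehat\Sigma'-\Sigma)(\bar e_t+\bar e_{t+1})-\widehat\Sigma'(w_t+w_{t+1})+2\xi'$.

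Let $b=B(\lfloor t/2\rfloor)$. The deterministic part of the inner product equals $B^2(t)-B^2(t+1)$, which is at least $c_1b^2/k$. We also have

$$|\Sigma\bar e_t|_k^2=\sum_i\theta_i^2\mu_i(\mu_i+1/k)(1-\mu_i)^{2t}\le\frac{3b^2}{k^2},\qquad |\Sigma(\bar e_t+\bar e_{t+1})|_k^*\le2b.$$

Lemma A.2 gives $|\zeta|_k^*\lesssim A_s^3Z_s$ and $|w_{t+1}-w_t|_k\lesssim A_s^2Z_s/k$. Multiplying by $k$, we obtain

$$c_1b^2\lesssim bA_s^3Z_s+A_s^5Z_s^2.$$

Hence $\|e_t\|_2\le b+\|w_t\|_2\lesssim A_s^3Z_s$, and Lemma A.1 completes the proof. ∎

*Proof of Theorem 5.2.* Fix $s\le t_c$. If $\widehat t\ge s$, then $V(\tau^\circ)\le V(s)$, and Lemma A.3 and (6) apply.

If $\widehat t<s$, use Lemma 3.2 with $u=\tau^\circ$ and $u+k=\widehat t$. Part (i) gives $1/\widehat t\lesssim A_s^8Z_s^2$, and part (ii) gives $\|f^{\widehat t}-f^{\tau^\circ}\|_2^2\lesssim A_s^{10}Z_s^2$. Since $B^2(\widehat t)\le R^2/\widehat t$, Lemma A.2(b) yields $\|e_{\tau^\circ}\|_2^2\lesssim A_s^{10}Z_s^2$. This proves (9), and the rates follow with $t\asymp t_*$.

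For the running time, note that $t_c\asymp n^{\beta/(\beta+1)}$. Put $s=Jt_c$ for a large fixed integer $J$. Constants below do not depend on $J$. Since $s\log n/n\to0$, the operator Bernstein inequality [16] gives

$$\big\|\Sigma_s^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_s^{-1/2}\big\|_{\rm op}\to0$$

in probability, and likewise for $\widehat\Sigma'$.

With probability tending to one, therefore, $\widehat\mu_i\ge1/s$ whenever $\mu_i\ge3/s$. In the notation of Appendix B, this gives $\widehat v\gtrsim d(s)$, and then $Q\gtrsim d(s)/n$ by Chebyshev's inequality. The operator bound also yields

$$\|\nu_s\|_m^2\ge Q-o_{\mathbb P}(d(s)/n),\qquad \|(I-\widehat\Sigma)^sf^*\|_m^2\lesssim\frac1s\lesssim J^{-1-1/\beta}\,\frac{d(s)}n.$$

Since $e_s=(I-\widehat\Sigma)^sf^*-\nu_s$, (11) shows that, with probability tending to one,

$$V(s)-V_*-\frac1s\gtrsim\frac{d(s)}n\asymp J^{1/\beta}\,\frac{d(t_c)}n.$$

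On the other hand, (6) and (11) give $\mathbb E(V(t_c)-V_*)_+\lesssim d(t_c)/n$. By Markov's inequality, $\limsup_n\mathbb P(\widehat t>Jt_c)\lesssim J^{-1/\beta}$. ∎

## Appendix E. Proof of Theorem 3.4

Let $\mathcal L$ be the population loss and $\mathcal B=\{f:\|f-f^*\|_{\mathcal H}\le R+1\}$. On $\mathcal B$ we have $\psi''(f(x))\asymp1$, so $\mathcal L(f)-\mathcal L(f^*)\asymp\|f-f^*\|_2^2$. Redefine $Z_s$ by replacing its first two terms with

$$\sup_{f\in\mathcal B}|\nabla L(f)-\nabla\mathcal L(f)|_s^*+\sup_{f\in\mathcal B}|\nabla V(f)-\nabla\mathcal L(f)|_s^*.$$

Lemma A.2(a) is unaffected by this change.

*Step 1: Lemma A.1 remains valid.* We control the gradients by contraction, as in [9]. Put $b_i=|\mathbb K_{x_i}|_s^*$. For $|h|_s\le1$, we have $|h(x_i)|\le b_i$. The product $(\psi'(f(x_i))-y_i)h(x_i)$ is therefore a $\sqrt2$-Lipschitz function of the pair $(h(x_i),b_if(x_i))$.

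By the vector contraction inequality [15], the expected supremum of the Rademacher sum of these products is at most twice the sum of those of the two coordinates. This is at most $2(R+2)(\sum b_i^2)^{1/2}$. Symmetrization gives $\mathbb EZ_s\lesssim\sqrt{d(s)/n}$, and (10) gives the higher moments.

Fix $s\le t_c$. Integrate the gradients along the segment from $f^*$ to $f\in\mathcal B$, and use $|f-f^*|_s\le\|f-f^*\|_2+(R+1)/\sqrt s$. This gives

$$\|f-f^*\|_2^2+(V(f)-V(f^*))_+\lesssim(L(f)-L(f^*))_++Z_s^2+1/s.\tag{15}$$

*Step 2: the path.* Let $a_t=\nabla L(f^t)$, so that $\|a_t\|_{\mathcal H}\le1$. Since $L$ is convex and $1$-smooth, $\|a_t\|_{\mathcal H}$ is non-increasing, and

$$L(f^t)-L(f^{t+1})\ge\tfrac12\|a_t\|_{\mathcal H}^2,\qquad 2\big(L(f^{t+1})-L(f^*)\big)\le\|e_t\|_{\mathcal H}^2-\|e_{t+1}\|_{\mathcal H}^2.$$

Let $t_0$ be the first time at which $L(f^t)\le L(f^*)$, capped at $s$. Then $f^t\in\mathcal B$ for all $t\le t_0$, and $L(f^{t_0})-L(f^*)\le R^2/(2s)$.

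*Step 3: the case $\tau_p+p\le t_0$.* Write $\tau=\tau_p$, $D=L(f^\tau)-L(f^{\tau+p})$ and $\Delta=f^{\tau+p}-f^\tau$. Step 2 gives $\|\Delta\|_{\mathcal H}^2\le2pD$ and $\|a_{\tau+p}\|_{\mathcal H}^2\le2D/p$. The lower bound on $\psi''$ gives

$$\|\Delta\|_n^2\lesssim D+\|a_{\tau+p}\|_{\mathcal H}\|\Delta\|_{\mathcal H}\le3D.$$

So $|\Delta|_p\lesssim A_s\sqrt D$. Since $0\le V(f^{\tau+p})-V(f^\tau)\le-D+Z_p|\Delta|_p$, we obtain $D\lesssim A_s^2Z_p^2$. By convexity,

$$L(f^\tau)-L(f^*)\le D+(R+1)\sqrt{2D/p}\lesssim(s/p)A_s^2Z_p^2+1/s.$$

By (15) and Lemma A.1, this case contributes $\lesssim d_p(s)/n+1/s$ to the risk.

*Step 4: the case $\tau_p+p>t_0$.* Here $V(f^{\tau_p})\le V(f^{t_0})$. Applying (15) to $f^{t_0}$ gives $V(f^{\tau_p})-V(f^*)\lesssim Z_s^2+1/s$.

Let $1-H(f)$ be the Hellinger affinity between the laws of $(x,y)$ under $f$ and $f^*$. Then

$$H(f)\gtrsim\|\psi'(f)-\psi'(f^*)\|_2^2\gtrsim\|[f]-f^*\|_2^2.$$

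For fixed $f$ and finite $m$,

$$\mathbb E\exp\big(-\tfrac m2(V(f)-V(f^*))\big)=(1-H(f))^m\le e^{-mH(f)}.$$

Conditioning on the training sample, we obtain

$$\mathbb E\max_{t\le n}\Big(H(f^t)-\tfrac12\big(V(f^t)-V(f^*)\big)\Big)_+\le\frac{\log(n+2)}m.$$

For $m=\infty$, the left side is zero by Jensen's inequality. This case therefore contributes $\lesssim d(s)/n+1/s+(\log n)/m$. ∎
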